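# Exact limits to feature ordering and classification when information comes from many features with unknown distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

When every feature carries a little information about a class label, it is natural to add features to a classifier one at a time. Chatterjee and Hall (2009) treated this problem for independent features with location differences. Their theorem concerns recovery of the best order for $o(\log n)$ steps, and agreement with a Bayes rule at an unspecified polynomial rate. In this paper we give sharp forms of both conclusions. We construct a sequential, rank-based rule and determine, constant included, for how many steps it follows the best order. When feature strengths decay polynomially and dimension grows polynomially, that number is a power of $n/\log n$. We also find exact asymptotic formulae for the rule's excess error rate, and for the probability that it disagrees with the Bayes rule based on all features. These formulae allow each feature its own unknown pair of densities. No moment conditions are needed, and dimension can be as large as $e^{o(n)}$. Matching lower bounds show that a statistician who knew all the densities, up to the order and scales of the features, could do no better.

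KEYWORDS. Bayes rule, excess risk, feature ranking, Fisher information, minimum description length, sharp adaptation.

SHORT TITLE. Exact limits to classification.

## 1 Introduction

Theory for high-dimensional classification often supposes that a few features matter and that they enter through a linear model. Chatterjee and Hall (2009) considered a different situation. The $p$ features are independent, and the $k$th has density $\phi$ in population $\Pi_1$ and $\phi(\cdot+\mu_k)$ in population $\Pi_2$, where $\phi$ is unknown and $\sum_k\mu_k^2<\infty$. All features can then be useful, although perfect classification is impossible.

Their rule adds features so as to minimise the leave-one-out error of a kernel classifier. Their Theorem 5.1 states that, for polynomially large $p$ and under moment and smoothness conditions, the first $q_0=o(\log n)$ features are chosen in the ideal order, and the rule reproduces the Bayes decision, each with probability $1-O(n^{-\eta})$ for some $\eta>0$.

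This leaves two questions. For how many steps can the ideal order be followed? How close can one come to the Bayes rule that uses all $p$ features? We answer both, with exact constants.

For example, let $\phi$ be a normal or Student's $t$ density with Fisher information $I$. Take $\mu_k=k^{-\alpha}$ with $\alpha>\frac12$, and $p\sim n^\beta$ with $\beta>1$, where $n=n_1n_2/(n_1+n_2)$ and $n_1,n_2$ are the training sample sizes. The number of leading features that our rule orders correctly is asymptotic to

$$\Big\{\frac{(\alpha+1)\,\alpha^2\,nI}{2\log n}\Big\}^{1/(2\alpha+2)}. \tag{1.1}$$

Its error rate exceeds the Bayes error rate by an amount asymptotic to

$$\frac{\gamma\,I^{1/(2\alpha)}}{4(2\alpha-1)}\Big\{\frac{(2\beta-\alpha^{-1})\log n}{n}\Big\}^{1-1/(2\alpha)}, \tag{1.2}$$

where $\gamma$ is the density at zero of the limiting log-likelihood ratio. No procedure that is indifferent to the labelling and scales of the features improves either constant, even if it is designed using $\phi$ and the $\mu_k$'s.

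The result behind (1.2) does not need a location model. It holds when the $2p$ marginal densities are unrelated to one another, subject to smoothness of their ratios. In this sense, ignorance of the densities has no first-order cost.

Our rule keeps the bottom-up structure of Chatterjee and Hall's, but it is a different rule. It replaces their multivariate kernel estimator by penalised likelihood estimators of the marginal likelihood ratios. The maximised likelihoods resolve near-ties in estimated error rate, and determine when to stop.

Related work is extensive. Optimal rates for excess error in sparse parametric models were found by Cai and Zhang (2019) and Abramovich and Grinshtein (2019), and Fan et al. (2016) gave risk bounds for classifiers built from estimated marginal density ratios. Those authors allow dependent features, which we do not, but they do not obtain sharp constants. Donoho and Jin (2008), Ingster et al. (2009) and Moryoussef and Kipnis (2026) studied the boundary between useless and perfect classification. In additive regression, Yuan and Zhou (2016) showed that smooth components can be estimated at the rate for sparse linear regression. That result, which concerns rates, is the closest precedent for our Theorem 4.5. Exact constants are known for estimating sparse normal means (Abramovich et al. (2006)) and for selecting additive components in Gaussian white noise (Butucea and Stepanova (2017)). The accuracy of rankings was studied by Hall and Miller (2010) and Hall et al. (2014), the latter ranking features by marginal logistic likelihood. Gao (2017) found sharp thresholds for recovering a complete ranking in Gaussian and Poisson models. We know of no earlier exact constants, for either of our two questions, when the distributions are unknown.

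## 2 Bayes rule benchmarks

### 2.1 Measures of performance

We observe $n_j$ independent $p$-vectors from $\Pi_j$, for $j=1,2$. In $\Pi_j$ the components are independent, and the $k$th has a positive density $\phi_{jk}$ on $\mathbb R$, not depending on sample size. A new vector $Z$ comes from either population with probability $\frac12$. Throughout we assume that

$$n=\frac{n_1n_2}{n_1+n_2}\to\infty,\qquad \frac{n_j}{n_1+n_2}\to w_j\in(0,1),\qquad p\ge n,\qquad \log p=o(n), \tag{2.1}$$

where $w_1,w_2$ are known design constants.

Put $\ell_k=\log(\phi_{2k}/\phi_{1k})$, $S_A=\sum_{k\in A}\ell_k(Z_k)$ and $[q]=\{1,\dots,q\}$. The Bayes rule $L_A$ based on the features in $A$ chooses $\Pi_2$ when $S_A>0$. Write $\operatorname{errate}(A)$ for its error rate. Any rule $L$ using only those components of $Z$ satisfies

$$\operatorname{errate}(L)-\operatorname{errate}(A)=E\{|\tanh(S_A/2)|\,;\,L\ne L_A\}. \tag{2.2}$$

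We assess a rule by its probability of disagreement with the full Bayes rule, and by its excess error rate:

$$\operatorname{dis}(L)=P(L\ne L_{[p]}),\qquad \operatorname{exc}(L)=\operatorname{errate}(L)-\operatorname{errate}([p]).$$

Both are averaged over the training data. The *ideal order* $k_1^0,k_2^0,\dots$ is defined by letting $k_q^0$ minimise $\operatorname{errate}(\{k_1^0,\dots,k_{q-1}^0,k\})$ over the unused indices $k\ge1$.

Let $\bar\phi_k=w_1\phi_{1k}+w_2\phi_{2k}$ have distribution function $F_k$. We define the *strength* $\nu_k\ge0$ of feature $k$ through its mutual information with the label:

$$\tfrac12w_1w_2\,\nu_k^2=\sum_jw_j\int\phi_{jk}\log(\phi_{jk}/\bar\phi_k). \tag{2.3}$$

In the location model, $\nu_k\sim I^{1/2}|\mu_k|$.

### 2.2 Invariant procedures

Suppose the features are permuted, and each is transformed by a monotone bijection of $\mathbb R$, in both the training data and $Z$. Call a procedure *invariant* if this leaves its predicted label unchanged and permutes its chosen indices correspondingly. For randomised procedures these requirements are in distribution.

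Our lower bounds apply to all invariant procedures, including those whose construction uses the densities $\phi_{jk}$. The proofs use only permutation invariance, after one fixed transformation of the features. Any procedure becomes permutation invariant if it is preceded by a random permutation. The bounds therefore also hold for arbitrary procedures, in the worst case over permutations and monotone transformations of the given model.

## 3 Methodology

### 3.1 Estimating likelihood ratios

Let $m=\lceil n/\log n\rceil$. Set aside $m$ vectors from each population as a *ranking sample*, and another $m$ from each as a *validation sample*. Let $\hat F_k$ be the average, with weights $w_j$, of the two empirical distribution functions of feature $k$ in the ranking sample, truncated to $[n^{-1},1-n^{-1}]$. Put $\hat t_k=\operatorname{logit}\hat F_k$.

Let $N$ be the integer part of $\min_j w_j^{-1}[n_j-2m-\{2(n_1+n_2)\log p\}^{1/2}]$, so that $w_1w_2N\sim n$. Independently for each $k$, draw $N$ independent labels $Y_{ik}$ with $P(Y_{ik}=j)=w_j$. Let $X_{ik}$ be the next unused value of feature $k$ from population $Y_{ik}$. These pairs form the *fitting sample*.

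By Hoeffding's inequality, the probability that the data run out for some $k$ is at most $2p^{-3}$, and in that event we guess at random. This probability is negligible in all our results. We therefore analyse the procedure as though the supply were unlimited, so that the pairs $(X_{ik},Y_{ik})$ are independent over both $i$ and $k$.

Define
$$\rho_1(u)=(w_1+w_2e^u)^{-1},\qquad \rho_2(u)=e^u\rho_1(u),$$
so that $\phi_{jk}=\bar\phi_k\,\rho_j(\ell_k)$.

For positive integers $R,M,J,K$, divide $[-R,R]$ into $M$ equal intervals. Consider the functions $g$ that vanish outside $[-R,R]$ and, on each interval rescaled to $[-1,1]$, are polynomials of degree less than $J$ with coefficients in $n^{-1/2}\{-K,\dots,K\}$. At knots, average the one-sided limits. Give each such function the weight
$$\Gamma(g)=MJ\log(2K+1)+2\log(16RMJK).$$
Summing over all these functions and all $R,M,J,K$ gives $\sum_g e^{-\Gamma(g)}\le1$. Put

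$$V_k=\max_g\Big[\sum_{i=1}^N\log\rho_{Y_{ik}}\{g(\hat t_k(X_{ik}))\}-2\Gamma(g)\Big],\qquad \tilde\ell_k=\hat g_k\circ\hat t_k, \tag{3.1}$$

where $\hat g_k$ is a maximiser. Here and below, exact ties are broken at random. This is a minimum complexity estimator in the sense of Barron and Cover (1991).

Finally, let $\hat b_k$ be the average, with weights $w_j$, of the two validation means of $(\rho_2-\rho_1)(\tilde\ell_k)$, and put $\hat\ell_k=\tilde\ell_k-\hat b_k$. This correction prevents small biases from accumulating over many features.

### 3.2 Estimating error rate and ordering the features

Let $\widehat{\operatorname{errate}}(A)$ be the validation error frequency of the rule that chooses $\Pi_2$ when $\sum_{k\in A}\tilde\ell_k>0$. Call feature $k$ *strong* if $V_k\ge v_n=n^{9/10}(\log p)^{1/10}$.

Suppose $\hat k_1,\dots,\hat k_{q-1}$ have been chosen. If strong features remain, compute $\widehat{\operatorname{errate}}(\{\hat k_1,\dots,\hat k_{q-1},k\})$ for each of them. Among those within $n^{-1/6}$ of the minimum, take $\hat k_q$ to be the one with largest $V_k$. If no strong feature remains, take the remaining feature with largest $V_k$.

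The rule $\hat L_q$ chooses $\Pi_2$ when $\sum_{i\le q}\hat\ell_{\hat k_i}(Z_{\hat k_i})>0$.

### 3.3 Stopping

Define
$$\tau_q=\log(p/q)+(\log p)^{1/2}.$$
Let $\hat q$ be the largest $q\ge0$ such that $V_{\hat k_i}\ge\tau_i$ for all $i\le q$. The final classifier is $\hat L=\hat L_{\hat q}$. Thresholds of this form come from work on false discovery rates; see Abramovich et al. (2006).

The procedure is invariant, and uses no knowledge of smoothness or of the strengths. We have designed it for theoretical analysis, and make no claim that (3.1) is quick to compute.

## 4 Theoretical properties

### 4.1 Formula for error rate

Our smoothness condition is a variant of that of Chernoff and Savage (1958) for rank scores. We ask that each $\nu_k>0$, and that $\ell_k=\psi_k(\operatorname{logit}F_k)$ where, for an integer $r\ge1$ and a constant $B$,

$$|\psi_k^{(i)}(t)|\le B\,\nu_k\,(1+|t|)^B\qquad\text{for all }k,\text{ all }t\text{ and }0\le i\le r. \tag{4.1}$$

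For results about the full Bayes rule we also assume that

$$\nu_k\text{ is nonincreasing and regularly varying with index }-\alpha,\text{ where }\alpha>\tfrac12. \tag{4.2}$$

Monotonicity here is only a labelling convention. Put $\sigma_q^2=\sum_{q<k\le p}\nu_k^2$.

**Proposition 4.1.** *Assume (4.1) and (4.2). Then $\sum_{k\ge1}\ell_k(Z_k)$ has a bounded continuous density, whose value $\gamma$ at zero is positive. If $q\to\infty$ and $q=o(p)$, then*
$$\operatorname{dis}(L_{[q]})\sim(2/\pi)^{1/2}\gamma\,\sigma_q,\qquad \operatorname{exc}(L_{[q]})\sim\tfrac14\gamma\,\sigma_q^2 .$$

Since $\operatorname{dis}\ge\operatorname{exc}$, no rule confined to the leading $o(\log n)$ features can approach the full Bayes rule at a polynomial rate under (4.2). We therefore read the second conclusion of Chatterjee and Hall's theorem as a comparison with the Bayes rule for the selected features. Theorem 4.3 below makes that comparison, and Theorem 4.5 treats the full rule.

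### 4.2 The ideal order

For results about ordering we use the location model, in the following form.

**Condition L.**

(a) After a monotone transformation of each feature, $\phi_{1k}=\phi$ and $\phi_{2k}=\phi(\cdot+\mu_k)$. Here $\phi$ is positive and continuously differentiable, $\mu_1>\mu_2>\dots>0$ and $\sum_k\mu_k^2<\infty$.

(b) The bound (4.1), with $\mu$ in place of $\nu_k$, holds for the pair $(\phi,\phi(\cdot+\mu))$ uniformly in $0<\mu\le\mu_1$.

(c) For some finite set $A_0$, the characteristic function of $S_{A_0}$ under $\Pi_2$ is integrable.

(d) There are no ties in the definition of the ideal order.

If $\phi$ is symmetric then (a) covers shifts of either sign. Part (c) corresponds to Chatterjee and Hall's condition (5.9). Appendix A.7 shows that (b), for every $r$, and (c) hold for the normal and all Student's $t$ densities, including the Cauchy. Write $I=\int(\phi')^2/\phi$.

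**Proposition 4.2.** *Under Condition L, $I<\infty$ and (4.1) holds. Moreover, $\nu_k\sim I^{1/2}\mu_k$ and $\nu_k-\nu_l\sim I^{1/2}(\mu_k-\mu_l)$ as $k\to\infty$, uniformly in $l>k$. There is a fixed $q_1$ such that $k_q^0=q$ for all $q>q_1$.*

The last statement makes exact the principle (5.3) of Chatterjee and Hall. They derived it from an expansion with remainder $o(\mu_k^2)$, which does not separate neighbouring features when $\mu_{k+1}/\mu_k\to1$.

### 4.3 The empirical rule follows the ideal order for as long as any invariant rule can

For $q<p$ and $\lambda>0$, define

$$\Sigma(q,\lambda)=\sum_{k\le q}\exp\{-\tfrac14\lambda nI(\mu_k-\mu_{k+1})^2\}+\sum_{q<k\le p}\exp\{-\tfrac12\lambda nI(\mu_q-\mu_k)^2\}.$$

The first sum accounts for exchanges of neighbours, and has the exponent found by Gao (2017) for Gaussian rankings. The second accounts for weaker features that overtake feature $q$.

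**Theorem 4.3.** *Assume (2.1) and Condition L, and let $q=q(n)\to\infty$ with $q<p$.*

*(i) If $\Sigma(q,\lambda)\to0$ for some $\lambda<1$, then $\delta_n=\Sigma(q,\lambda)+(n\mu_q^2)^{-1}\to0$ and, for some $\eta>0$,*
$$P(\hat k_i=k_i^0\text{ for }1\le i\le q)=1-O(\delta_n^\eta),\qquad P\big(\hat L_q=L_{\{k_1^0,\dots,k_q^0\}}\big)=1-O(\delta_n^\eta).$$

*(ii) If $\Sigma(q,\lambda)\to\infty$ for some $\lambda>1$, then for every invariant procedure the probability of returning $k_1^0,\dots,k_q^0$, in that order, converges to zero.*

**Corollary 4.4.** *Suppose in addition that $\mu_k=bk^{-\alpha}$, with $b>0$ and $\alpha>\frac12$, and put*
$$q^*=\min\Big[\Big\{\frac{(\alpha+1)\alpha^2b^2nI}{2\log n}\Big\}^{1/(2\alpha+2)},\ \Big(\frac{b^2nI}{2\log p}\Big)^{1/(2\alpha)}\Big].$$
*The number of steps for which our rule follows the ideal order, divided by $q^*$, converges to 1 in probability. For any invariant procedure and any $\epsilon>0$, the probability that this ratio exceeds $1+\epsilon$ converges to zero.*

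### 4.4 The empirical rule is as close to the Bayes rule as any invariant rule can be

We now drop the location model. Define
$$s=\max\{k\le p:\ n\nu_k^2\ge2\log(ep/k)\},\qquad \sigma=\sigma_s .$$

**Theorem 4.5.** *Assume (2.1), (4.1) and (4.2). Then $\sigma^2\sim 2s\log(p/s)/\{(2\alpha-1)n\}$, and the following hold.*

*(i) If $\alpha<r+\frac12$, then $\hat q/s\to1$ in probability and*
$$\operatorname{dis}(\hat L)\sim(2/\pi)^{1/2}\gamma\,\sigma,\qquad \operatorname{exc}(\hat L)\sim\tfrac14\gamma\,\sigma^2 .$$

*(ii) Every invariant classifier $L$, even one constructed using the densities $\phi_{jk}$, satisfies*
$$\operatorname{dis}(L)\ge\{1+o(1)\}(2/\pi)^{1/2}\gamma\,\sigma,\qquad \operatorname{exc}(L)\ge\{1+o(1)\}\tfrac14\gamma\,\sigma^2 .$$

Thus one rule is optimal for each individual model satisfying the conditions, and not only for the hardest model in a class. Formulae (1.1) and (1.2) are special cases of Corollary 4.4 and Theorem 4.5. In that example $s$ is of larger order than $q^*$, so the best classifier uses many more features than can be ordered.

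For polynomially large $p$, the condition $\alpha<r+\frac12$ says that $\sigma^2$ exceeds the univariate nonparametric rate $n^{-2r/(2r+1)}$ by a power of $n$. It is no restriction for normal or $t$ features.

Our assumptions do not formally contain those of Chatterjee and Hall. We dispense with their moment conditions and their polynomial bound on $p$. On the other hand, (4.1) replaces their smoothness conditions, we use (2.1), and for asymmetric $\phi$ Theorem 4.3 needs shifts of one sign. Also, our lower bounds do not cover a non-invariant rule that is told that all features have the same distribution in $\Pi_1$.

## Appendix A

Constants $c,C>0$ do not depend on $n$ or $k$, and may change from line to line. We write $P_j,E_j$ for probability and expectation under $\Pi_j$, and $\bar E$ for integration against $\bar\phi_k$. Also, $H^2(f,g)=\int(f^{1/2}-g^{1/2})^2$, which is subadditive over products of densities, and $\mathcal N$ is a standard normal variable.

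### A.1. Preliminaries

Assume (4.1) and $\sum_k\nu_k^2<\infty$. Under $\bar\phi_k$ the variable $t_k=\operatorname{logit}F_k$ is standard logistic, so $\bar E|\ell_k|^i=O(\nu_k^i)$ for each $i$. The functions $\rho_j$ are bounded, and $\rho_j$ and $\log\rho_j$ have bounded derivatives of all positive orders.

Since $\sum_jw_j\rho_j\log\rho_j=\frac12w_1w_2u^2+O(|u|^3)$, definition (2.3) gives $\bar E\ell_k^2=\nu_k^2+O(\nu_k^3)$. Expanding the identity $\bar E\rho_2(\ell_k)=1$ gives $\bar E\ell_k=(w_2-\frac12)\nu_k^2+O(\nu_k^3)$. Hence $E_j|\ell_k|^i=O(\nu_k^i)$ and, with remainders $O(\nu_k^3)$,

$$E_j\ell_k\approx\tfrac12(-1)^j\nu_k^2,\qquad E_j\ell_k^2\approx\nu_k^2,\qquad H^2(\phi_{1k},\phi_{2k})\approx\tfrac14\nu_k^2. \tag{A.1}$$

Likewise, $H^2(\phi_{jk},\bar\phi_k)\le C\nu_k^2$.

The function $\psi_k$ is continuous and takes both signs. So the support of $\ell_k(Z_k)$ is an interval with zero in its interior. It follows that

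$$\inf_AP_j(|S_A|<\epsilon)>0\qquad\text{for each }\epsilon>0. \tag{A.2}$$

Indeed, by (A.1) there is a $K$ such that any sum over indices exceeding $K$ has modulus below $\epsilon/2$ with probability at least $\frac12$. Independently, all the first $K$ terms have modulus below $\epsilon/(2K)$ with positive probability. We also have:

$$\text{if }S_A\text{ has a bounded continuous density }f\text{ and }k\notin A,\text{ then }S_{A\cup\{k\}}\text{ has positive density at }0. \tag{A.3}$$

That density equals $E_jf\{-\ell_k(Z_k)\}$, and by (A.2), $f$ is positive on open intervals arbitrarily close to zero.

Under (4.2) we use the following consequences of the theorems of Karamata and Potter (Bingham et al. (1987), section 1.5):

- $\sigma_q^2\sim q\nu_q^2/(2\alpha-1)$ if $q\to\infty$ and $q=o(p)$;
- $\sum_{k\le q}\nu_k^{2\kappa}=O(q\nu_q^{2\kappa})$ if $0<2\alpha\kappa<1$;
- $\nu_k^2\le C\nu_q^2\,q/k$ for $k\ge q$;
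- $\#\{k:\nu_k\ge1/x\}$ is regularly varying in $x$, with index $1/\alpha$.

### A.2. Proof of Proposition 4.1

By (A.1) there is a $c_1>0$ such that $|E_je^{it\ell_k}|\le\exp(-t^2\nu_k^2/4)$ when $k$ is large and $|t|\nu_k\le2c_1$. For large $|t|$, at least $|t|^{1/(2\alpha)}$ indices of each parity satisfy $c_1\le|t|\nu_k\le2c_1$. If $|t|\nu_q<c_1$ then they all lie in $[q]$. So, when $A$ is $[q]$ or the set of its odd or its even members,

$$|E_je^{itS_A}|\le C\exp(-c|t|^{1/(2\alpha)})\qquad\text{for }|t|<c_1/\nu_q .$$

The same bound holds for all $t$ for the infinite sums over $k\ge1$ and $k\ge2$. These therefore have bounded continuous densities. By (A.3), the first has density $\gamma_j>0$ at zero under $\Pi_j$, and $\gamma=(\gamma_1+\gamma_2)/2$.

We now use the smoothing device familiar from local limit theory (Stone (1965)). Let $\omega$ be an independent variable with finite mean, whose characteristic function vanishes outside $(-c_1,c_1)$. By Fourier inversion, the densities of $S_A+\nu_q\omega$ are uniformly bounded. For $A=[q]$ they converge uniformly to the density of the infinite sum. The first fact gives, for every interval $\mathcal I$,

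$$P_j(S_A\in\mathcal I)\le C(|\mathcal I|+\nu_q). \tag{A.4}$$

By independence, (A.4) persists when $A$ is enlarged. It shows that adding $\nu_q\omega$ changes the probability of an interval by $O(\nu_q)=o(\sigma_q)$. Thus, uniformly over subintervals $\mathcal I$ of any bounded set,

$$\sigma_q^{-1}P_j(S_{[q]}/\sigma_q\in\mathcal I)\to\gamma_j|\mathcal I|. \tag{A.5}$$

Under $\Pi_j$, the variable $U=(S_{[p]}-S_{[q]})/\sigma_q$ is independent of $S_{[q]}$. By (A.1) and Lyapunov's theorem it converges in law to $\mathcal N$, with bounded fourth moment. Given $U=x$, the rules $L_{[q]}$ and $L_{[p]}$ differ when $S_{[q]}/\sigma_q$ lies between $0$ and $-x$. By (A.5) and (2.2), the conditional contributions to $\operatorname{dis}/\sigma_q$ and $\operatorname{exc}/\sigma_q^2$ converge, locally uniformly in $x$, to $\gamma_j|x|$ and $\gamma_jx^2/4$. By (A.4), both are at most $C(1+x^2)$. Averaging over $U$ and $j$ completes the proof. $\square$

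### A.3. Proof of Proposition 4.2

By L(b), the functions $\mu^{-1}\log\{\phi(y)/\phi(y-\mu)\}$ are bounded in $L_4(\phi)$. They converge pointwise to $\phi'/\phi$ as $\mu\to0$. Hence $I<\infty$, and the convergence holds in $L_2(\phi)$.

Let $\Psi(a,b)$ be homogeneous of degree one, with $\partial\Psi/\partial b=G\{\log(b/a)\}$, where $G'$ is bounded and continuous. By Fubini's theorem and $\int\phi'=0$, the function $\mu\mapsto\int\Psi\{\phi(x),\phi(x+\mu)\}\,dx$ is absolutely continuous, with derivative

$$\int\Big[G\Big\{\log\frac{\phi(y)}{\phi(y-\mu)}\Big\}-G(0)\Big]\phi'(y)\,dy=\mu\{G'(0)I+o(1)\}. \tag{A.6}$$

The remainder, as $\mu\to0$, is uniform over families for which $G'$ is uniformly bounded and equicontinuous.

For the integral in (2.3), $G=w_2\log\rho_2$ and $G'(0)=w_1w_2$. So the strength $\nu(\mu)$ satisfies $(\nu^2)'\sim2I\mu$. Therefore $\nu\sim I^{1/2}\mu$ and $\nu'\to I^{1/2}$. This proves the statements about strengths, and with L(b) it gives (4.1).

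Next let $f_1,f_2$ be the joint densities of the features in a finite set $A\supseteq A_0$. The error rate after adding a feature with shift $\mu$ corresponds to
$$\Psi(a,b)=\tfrac12\int\min(af_1,bf_2),\qquad G(u)=\tfrac12P_2(S_A<-u).$$
By L(c), the densities of these sums $S_A$ under $\Pi_2$ are uniformly bounded and equicontinuous. After enlarging $A_0$ by one index, (A.3) and (A.2) show that their values at zero are bounded away from zero. By (A.6), the error rate is then strictly decreasing in $\mu$ on an interval $(0,\mu_0)$ that does not depend on $A$.

By (2.2) and (A.2), adding feature $k$ to any set not containing it reduces the error rate by at least some $c_k>0$. Indeed, with probability bounded below, $|S_A|<\epsilon$ while $\ell_k$ reverses the decision and has modulus above $2\epsilon$. The reduction is also at most $E|\ell_k|$, which tends to zero as $k\to\infty$. So the ideal order is well defined, and each feature appears in it at a finite stage.

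Once $A_0$ and all features with $\mu_k\ge\mu_0$ have appeared, the rest enter in decreasing order of $\mu_k$. Hence $k_q^0=q$ for large $q$. $\square$

### A.4. Lemmas for Appendices A.5 and A.6

We continue to assume (4.1) and $\sum_k\nu_k^2<\infty$. Define

$$a_k=(w_1w_2N)^{1/2}\nu_k,\qquad \Lambda_k=\sum_i\log\rho_{Y_{ik}}\{\ell_k(X_{ik})\},\qquad h_k^2=\sum_jw_j\bar E\{\rho_j(\tilde\ell_k)^{1/2}-\rho_j(\ell_k)^{1/2}\}^2 .$$

Then $E\Lambda_k=a_k^2/2$ and $\operatorname{var}\Lambda_k\le Ca_k^2$. The triples $(V_k,\Lambda_k,h_k)$ are independent.

**Lemma 1.** *Let $1/(2r+1)<\kappa<\frac12$.*

*(a) $Ee^{V_k-\Lambda_k}\le1$ and $E\exp\{(V_k-\Lambda_k+Nh_k^2)/2\}\le1$.*

*(b) $E(\Lambda_k-V_k)_+^2\le C(1+a_k)^{4\kappa}$, $\ NEh_k^2\le C(1+a_k)^{2\kappa}$, and $P(\Lambda_k-V_k>a_k)\le Ca_k^{2\kappa-2}$.*

*(c) $\log Ee^{u\Lambda_k}\le Ce^{Cu}a_k^2$ for $u\ge0$. Given $\epsilon,u_0>0$, there is a $k_0$ such that*
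$$\log E\exp\{u(\Lambda_k-a_k^2/2)\}\le\tfrac12(1+\epsilon)u^2a_k^2\qquad\text{for }k\ge k_0,\ -1\le u\le u_0 .$$

*(d) Given $\epsilon>0$, there is a $k_0$ such that $P\{2V_k\ge(a_k+x)^2\}\le e^{-(1-\epsilon)x^2/2}$ for $k\ge k_0$ and $x>0$.*

*Proof.* (a) This is the argument of Barron and Cover (1991). Condition on the ranking sample. Let $\Lambda(g)$ be the sum in (3.1), and let $h(g)$ be the version of $h_k$ for $g$. Then
$$Ee^{\Lambda(g)-\Lambda_k}=1,\qquad Ee^{\{\Lambda(g)-\Lambda_k\}/2}=\{1-h(g)^2/2\}^N\le e^{-Nh(g)^2/2}.$$
Bound the term for $\hat g_k$ by the sum over all $g$, and use $\sum e^{-\Gamma(g)}\le1$.

(b) Put $y=2+a_k^2$, $R=\lceil2\log y\rceil$, $M=R\lceil y^{1/(2r+1)}\rceil$ and $J=r$. On each interval take the Taylor polynomial of $\psi_k$ at the midpoint, and round its coefficients. By (4.1) we can take $K\le Cy^{1/2}R^B$. The resulting function $g^*$ has $\Gamma(g^*)\le CM\log y\le Cy^\kappa$. Its error on $(-R,R)$ is at most $C\nu_kR^By^{-r/(2r+1)}+rn^{-1/2}$. Therefore

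$$|g^*(t)-\psi_k(t)|\le C(y^\kappa/n)^{1/2}+|\psi_k(t)|\,1(|t|\ge R). \tag{A.7}$$

Apply Bernstein's inequality at the points where $nF_k$ is an integer, and use monotonicity between them. With probability at least $1-n^{-3}$, we have everywhere
$$|\hat F_k-F_k|\le C\big[\{F_k(1-F_k)/n\}^{1/2}\log n+n^{-1}\log^2n\big].$$
On this event, in the region where $F_k(1-F_k)\ge n^{-1}\log^3n$,
$$|\hat t_k-t_k|\le C\{nF_k(1-F_k)\}^{-1/2}\log n\le1 .$$
The complementary region has $\bar\phi_k$-measure $O(n^{-1}\log^3n)$, and $|\hat t_k|\le\log n$ always. Using (A.7), the bound on $\psi_k'$ in the first region, and the bound on $\psi_k$ in the second, we obtain

$$\Theta:=N\bar E\{g^*(\hat t_k)-\ell_k\}^2\le C\big(y^\kappa+yR^{2B}e^{-R}+\nu_k^2\log^Cn\big)\le Cy^\kappa .$$

The last step uses $\nu_k^2\le Cy/n$ and $y\le Cn$. Off the event, $\Theta\le Cn\log^Cn$.

Each $\log\rho_j$ is 1-Lipschitz, and the Kullback–Leibler divergence between Bernoulli laws with logits $u,v$ is at most $(u-v)^2/8$. So, given the ranking sample, $\Lambda_k-\Lambda(g^*)$ has mean in $[0,\Theta]$ and variance at most $\Theta$. Since $\Lambda_k-V_k\le\Lambda_k-\Lambda(g^*)+2\Gamma(g^*)$, the first bound follows. The third follows by conditional use of Chebyshev's inequality, as $2\kappa<1$. The second follows from the first, because (a) and Jensen's inequality give $NEh_k^2\le E(\Lambda_k-V_k)$.

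(c) Let $\iota$ be one summand of $\Lambda_k$, and write $\rho_j$ for $\rho_j(\ell_k)$. Then
$$\log Ee^{u\iota}-uE\iota\le E(e^{u\iota}-1-u\iota)\le\tfrac12u^2\sum_jw_j\bar E\{(\log\rho_j)^2\max(\rho_j,\rho_j^{1+u})\}.$$
For $u\ge0$ the maximum is at most $w_j^{-1-u}$, which gives the first claim. For $-1\le u\le u_0$ it is at most $1+C|\ell_k|$, with $C$ depending on $u_0$. The sum is then at most $w_1w_2\nu_k^2+O(\nu_k^3)$, which gives the second.

(d) By (a) and Hölder's inequality, for $u>0$,

$$Ee^{uV_k/(1+u)}\le(Ee^{u\Lambda_k})^{1/(1+u)}. \tag{A.8}$$

By (c), for $u\le u_0$ and any $a\ge a_k$, the right side is at most $\exp\{\frac12a^2(u+\epsilon u^2)\}$. If $x\le u_0a$, Markov's inequality with $u=x/a$ gives
$$P\{2V_k\ge(a+x)^2\}\le e^{-(1-\epsilon)x^2/2}.$$
This settles the case $x\le u_0a_k$. Otherwise apply the same inequality with $a=(a_k+x)/(1+u_0)$ and with $u_0a\ge xu_0/(1+u_0)$ in place of $x$. Take $u_0$ large and adjust $\epsilon$. $\square$

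The next lemma converts estimation error into classification error. Its second part is quadratic, which is what allows estimation error to be neglected.

**Lemma 2.** *Let $\tilde\phi_{jk}$, for $k\in A$, be positive densities. Let $L$ choose $\Pi_2$ when $c_0+\sum_{k\in A}\log(\tilde\phi_{2k}/\tilde\phi_{1k})>0$, and put*
$$D^2=\min(c_0^2,1)+\sum_{j}\sum_{k\in A}H^2(\tilde\phi_{jk},\phi_{jk}).$$
*Then $\operatorname{errate}(L)-\operatorname{errate}(A)\le CD$. If (4.2) holds and $A\supseteq[s]$, then*
$$\operatorname{errate}(L)-\operatorname{errate}(A)\le C(D^2+\nu_s^2),\qquad P(L\ne L_A)\le C(D+\nu_s).$$

*Proof.* We may assume $D\le\frac14$. Let $f_j,\tilde f_j$ be the product densities over $A$, so that $H^2(f_j,\tilde f_j)\le D^2$. Where the rules differ, $|f_2-f_1|\le|f_1-\tilde f_1|+|f_2-e^{c_0}\tilde f_2|$. Integrating gives the first claim.

Suppose the rules differ and $S_A>1$. Then $f_2>ef_1$ and $\tilde f_2\le e^{1/4}\tilde f_1$, so
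$$(1-e^{-3/8})f_2^{1/2}\le|f_2^{1/2}-\tilde f_2^{1/2}|+e^{1/8}|f_1^{1/2}-\tilde f_1^{1/2}|.$$
This region therefore has probability at most $CD^2$. The case $S_A<-1$ is symmetric.

Now let $|S_A|\le1$. For $A'$ equal to the odd or the even part of $A$, put $\Delta_{jA'}=\sum_{k\in A'}\log(\tilde\phi_{jk}/\phi_{jk})$. If the rules differ, then either $|S_A|\le5|c_0|$, or $|S_A|\le W=\min(1,5|\Delta_{jA'}|)$ for one of the four pairs $(j,A')$. By (A.4), the first possibility contributes at most $C(c_0^2+\nu_s^2)$ to (2.2).

For the others, note that the density of $Z$ is at most $ef_j$ on $\{|S_A|\le1\}$. Condition on the features in $A'$, and apply (A.4) to those of the opposite parity. The contribution is at most
$$CE_j\{W(W+\nu_s)\}\le CE_j(e^{\Delta_{jA'}/2}-1)^2+C\nu_s^2\le C(D^2+\nu_s^2).$$
This proves the second claim.

Finally, (2.2) gives, for $0<x\le1$,

$$P(L\ne L_A)\le P(|S_A|\le x)+Cx^{-1}\{\operatorname{errate}(L)-\operatorname{errate}(A)\}. \tag{A.9}$$

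Take $x=\min(1,D+\nu_s)$ and use (A.4). $\square$

**Lemma 3.** *Condition on the ranking and fitting samples. Let $\tilde\phi_{jk}$ be the density proportional to $\bar\phi_k\rho_j(\tilde\ell_k)$. Then $H^2(\tilde\phi_{jk},\phi_{jk})\le Ch_k^2$. For any $A$, the sums $\sum_A\tilde\ell_k$ and $\sum_A\hat\ell_k$ differ from $\sum_A\log(\tilde\phi_{2k}/\tilde\phi_{1k})$ by constants $\tilde c$ and $\hat c$, where*
$$\min(|\tilde c|,1)\le C\sum_Ah_k,\qquad E\min(\hat c^2,1)\le C\Big(\sum_Ah_k^2+m^{-1}\Big).$$

*Proof.* Normalising a function in $L_2$ at most doubles its distance from a unit vector, which gives the first bound. Put $b_k=\bar E(\rho_2-\rho_1)(\tilde\ell_k)$, so that $|b_k|\le Ch_k$. The two normalising constants are $1-w_2b_k$ and $1+w_1b_k$.

We may assume $\sum_Ah_k^2$ is small. Then $\tilde c=\sum_A\{b_k+O(b_k^2)\}$ and $\hat c=\tilde c-\sum_A\hat b_k$. The $\hat b_k$ are independent, with means $b_k$ and variances at most $C(\nu_k^2+h_k^2)/m$. Both bounds follow. $\square$

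Let $Q_k$ denote the law of all the training data on feature $k$.

**Lemma 4.** *Let $k\notin\mathcal J$. Let $\hat{\mathcal B}$ be a possibly randomised list of at most $b$ indices, computed from the training data and equivariant under permutations of $\mathcal J\cup\{k\}$. For any law $Q_0$ with positive density there is an $l\in\mathcal J$ such that, for all $x$,*
$$P(k\in\hat{\mathcal B})\le\frac{be^x}{|\mathcal J|}+P(T_{kl}>x),\qquad\text{where } T_{kl}=\log\frac{d(Q_k\times Q_l)}{d(Q_l\times Q_0)}.$$

*Proof.* Replace the law of feature $k$ by $Q_0$. Some $l\in\mathcal J$ is then listed with probability at most $b/|\mathcal J|$. By equivariance, $k$ is listed with that same probability when features $k$ and $l$ have laws $Q_l$ and $Q_0$. Change measure on the event $T_{kl}\le x$. $\square$

### A.5. Proof of Theorem 4.3 and Corollary 4.4

Fix a small $\epsilon>0$ and take $\kappa=\frac25$. Enlarge $q_1$ so that Lemma 1(c,d) applies beyond it, and so that

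$$a_k-a_l\ge(1-\epsilon)(nI)^{1/2}(\mu_k-\mu_l)\qquad\text{for }l>k>q_1\text{ and large }n. \tag{A.10}$$

In Steps 1–3 we assume $\Sigma(q,\lambda)\to0$, and call a quantity *negligible* if it is $O(\delta_n^\eta)$ for some $\eta>0$. Negative powers of $n$ and of $a_q$ are negligible.

*Step 1: The order of the statistics $V_k$.* Put $d_k=a_k-a_{k+1}$. Since $\Sigma(q,\lambda)\to0$, we have $\min_{q_1<k\le q}d_k\to\infty$. Hence $\delta_n\to0$, $q=O(n^{1/2})$, and

$$\sum_{q_1<k\le q}a_k^{-6/5}=O(a_q^{-1/5}). \tag{A.11}$$

By Lemma 1(a,b), except with probability $Ca_k^{-6/5}$, we have $V_k\ge\Lambda_k-a_k$ and $V_{k+1}\le\Lambda_{k+1}+a_k$. The mean of $\Lambda_k-\Lambda_{k+1}$ is $(a_k^2-a_{k+1}^2)/2\ge a_kd_k/2$, which exceeds $2a_k/\epsilon$. Chernoff's bound and Lemma 1(c), used with $|u|\le\frac12$, now give

$$P(V_{k+1}\ge V_k)\le Ca_k^{-6/5}+\exp\Big[-(1-3\epsilon)\frac{d_k^2}{4}\Big\{1-\frac{d_k^2}{2(a_k^2+a_{k+1}^2)}\Big\}\Big].$$

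If $d_k\le\epsilon a_k$ and $\epsilon$ is small enough, then by (A.10) the exponential is at most the $k$th term in the first sum defining $\Sigma(q,\lambda)$. If $d_k>\epsilon a_k$, it is at most $e^{-ca_k^2}\le Ca_k^{-6/5}$. By (A.11), $V_{q_1+1}>\dots>V_q$ except with negligible probability.

By Lemma 1(b,c), except with the negligible probability $Ca_q^{-6/5}+e^{-cd_q^2}$,
$$2V_q\ge a_q^2-2\epsilon a_qd_q\ge(a_q-2\epsilon d_q)^2 .$$
For $l>q$, Lemma 1(d) bounds the probability that $2V_l$ reaches the last quantity by
$$\exp\{-\tfrac12(1-\epsilon)(1-2\epsilon)^2(a_q-a_l)^2\}.$$
For small $\epsilon$ these bounds sum to at most $\Sigma(q,\lambda)$. Thus, except with negligible probability,

$$V_k>V_l\qquad\text{whenever }q_1<k\le q\text{ and }k<l\le p. \tag{A.12}$$

*Step 2: The estimated error rates.* Let $\mathcal C=\{k:a_k^2>v_n/2\}$, so that $|\mathcal C|\le Cn^{1/10}$. Note that $\log p=o(v_n)$ and $v_n=o(n)$. By Lemma 1(d), all strong features lie in $\mathcal C$, except with probability $pe^{-cv_n}$. By Lemma 1(b) and Chebyshev's inequality, all features in $[q_1]$ are strong, except with probability $O(n^{-1})$.

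By Lemmas 2 and 3, the rule assessed by $\widehat{\operatorname{errate}}(A)$ has true error rate within $C\sum_{\mathcal C}h_k$ of $\operatorname{errate}(A)$, for every $A\subseteq\mathcal C$. Lemma 1(b) gives $E\sum_{\mathcal C}h_k=O(n^{-1/5})$. Now apply Markov's inequality, and apply Hoeffding's inequality to each of the $2^{|\mathcal C|}$ validation frequencies. Except with probability $O(n^{-1/30})$,
$$\max_{A\subseteq\mathcal C}|\widehat{\operatorname{errate}}(A)-\operatorname{errate}(A)|\le\tfrac12n^{-1/6}.$$

*Step 3: Proof of part (i).* On the events above we argue by induction over the steps. At each of the first $q_1$ steps, the ideal feature lies in $[q_1]$ and beats all others by a fixed margin, by L(d) and Appendix A.3. It is therefore the only candidate within the tolerance.

At step $k\in(q_1,q]$ the ideal feature is $k$, and by (A.12) it has the largest remaining statistic. If any strong feature remains, then $k$ is strong, and it is within the tolerance because it minimises the true error rate. So $k$ is chosen in either case. This proves the first assertion.

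By Lemma 1(b), $E\sum_{k\le q}h_k^2\le Cqn^{-3/5}=O(n^{-1/10})$. By Lemmas 2 and 3, the rule based on $\sum_{k\le q}\hat\ell_k$ has expected error rate $\operatorname{errate}([q])+O(n^{-1/20})$. By L(c), the density of $S_{[q]}$ is uniformly bounded under $\Pi_2$, and hence also on $[-1,1]$ under $\Pi_1$. The second assertion follows from the first and from (A.9) with $x=n^{-1/40}$.

*Step 4: Part (ii) when the first sum diverges.* By passing to subsequences, we may treat the two sums in $\Sigma(q,\lambda)$ separately. By invariance, we may take the densities of feature $k$ to be $\phi(\cdot-w_2\mu_k)$ and $\phi(\cdot+w_1\mu_k)$. Note that $n_1w_2^2+n_2w_1^2\sim n$. By L(b), the expansions (A.1) apply to any two nearby translates of $\phi$.

The first sum diverges over the indices $k\in(q_1,q]$ of one parity, along a subsequence. The corresponding pairs $(k,k+1)$ are disjoint. Exchange each pair independently with probability $\frac12$. This does not alter the success probability of an invariant procedure, and success identifies every exchange. So the success probability is at most $\prod_k(1-e_k)$, where
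$$e_k=\tfrac12\int\min(dP,dP'),\qquad P=Q_k\times Q_{k+1},\quad P'=Q_{k+1}\times Q_k .$$

We bound $e_k$ by tilting, as in Chernoff (1952). Put $x^2=nI(\mu_k-\mu_{k+1})^2$. By (A.1), for $q_1$ large, the affinity $\mathcal A=\int(dP\,dP')^{1/2}$ is at least $\exp\{-(1+\epsilon)x^2/4\}$. Under the product law $(dP\,dP')^{1/2}/\mathcal A$, the variable $T=\log(dP/dP')$ is symmetric. Its variance is at most $Cx^2$, because $(ab)^{1/2}\log^2(a/b)\le4(a^{1/2}-b^{1/2})^2$. Taking expectation under that law and using Jensen's inequality,
$$2e_k=\mathcal A\,Ee^{-|T|/2}\ge\mathcal Ae^{-Cx}\ge c\,e^{-\lambda x^2/4},$$
provided $1+\epsilon<\lambda$. Thus $\sum_k e_k\to\infty$, as required.

*Step 5: Part (ii) when the second sum diverges.* Put $x_i=(nI)^{1/2}(\mu_q-\mu_{q+i})$, and fix $1<\lambda''<\lambda'<\lambda$. There are indices $i=i(n)\to\infty$, with $i\le p-q$, such that $\lambda'x_i^2/2\le\log i$. Otherwise, along a subsequence, all but boundedly many terms of the sum would be dominated by the summable sequence $i^{-\lambda/\lambda'}$.

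Among $q+1,\dots,q+i$ there is a set $\mathcal J$, of size at least $i/(1+x_i)$, on which $(nI)^{1/2}\mu_l$ varies by at most 1. Let $Q_0$ be the law of one of its members. By (A.1), uniformly in $l\in\mathcal J$, the variable $T_{ql}$ has mean at most $\{1+o(1)\}x_i^2/2+O(1)$ and variance $O(\log i)$.

Apply Lemma 4 to the list consisting of the procedure's $q$th choice, with $x=(\log i)/\lambda''$. Both terms of the bound tend to zero. Since $k_q^0=q$, part (ii) is proved.

*Step 6: The corollary.* Let $q_a$ and $q_b$ be the two terms in the definition of $q^*$. They are chosen so that, up to rounding,
$$\tfrac14nI(\mu_{q_a}-\mu_{q_a+1})^2\sim\log q_a,\qquad \tfrac12nI\mu_{q_b}^2\sim\log p .$$

Suppose $q\sim(1-\epsilon)q^*$ and $\lambda<1$ is close to 1. Each term in the first sum is at most $q_a^{-1-c}$. In the second sum, for a large fixed $K$, terms with $k>Kq$ are at most $p^{-1-c}$, and the others are at most $q_a^{-2}$. So $\Sigma(q,\lambda)\to0$.

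Suppose $q\sim(1+\epsilon)q^*$ and $\lambda>1$ is close to 1. If $q^*=q_a$, then at least $cq_a$ terms of the first sum exceed $q_a^{-1+c}$. If $q^*=q_b$, then all terms of the second exceed $p^{-1+c}$. So $\Sigma(q,\lambda)\to\infty$. $\square$

### A.6. Proof of Theorem 4.5

Put $\tau=\log(p/s)$. Since $\log p=o(n)$, we have $s\to\infty$. Since $n\nu_s^2\ge2$, we have $s\le n^{1/(2\alpha)+o(1)}\le p^{1-c}$. Together with $\nu_{s+1}\sim\nu_s$, this gives

$$\tau\asymp\log p,\qquad a_s^2\sim n\nu_s^2\sim2\tau,\qquad \sigma^2\sim\frac{2s\tau}{(2\alpha-1)n}.$$

Each of $\nu_s^2$, $s/n$, $m^{-1}$, $p^{-2}$ and $e^{-cs}$ is $o(\sigma^2)$. Also, $\tau_q\sim\tau$ when $q\asymp s$.

Write $\hat A=\{\hat k_1,\dots,\hat k_{\hat q}\}$. For large $n$ we have $v_n>\tau_1$, so all strong features are retained. Hence $\hat A$ is also obtained by applying the stopping rule to the $V_k$ in decreasing order. In particular, it does not depend on the validation sample.

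*Step 1: Few weak features are retained.* Let $\mathcal B^+=\{k:V_k\ge\tau_{2s}\}$. We claim that

$$E|\mathcal B^+\setminus[s]|=o(s). \tag{A.13}$$

Fix $\epsilon>0$. For $k>(1+\epsilon)s$ we have $a_k\le(1-c)(2\tau)^{1/2}$, so Lemma 1(d) gives $P(k\in\mathcal B^+)\le p^{-2\theta}$ for some $\theta=\theta(\epsilon)>0$. The indices up to $sp^\theta$ thus contribute at most $\epsilon s+o(s)$.

For $k>sp^\theta$ we have $a_k^2\le Cp^{-\theta}\log p$. By Lemma 1(c), $Ee^{u\Lambda_k}\le C$ when $u$ is a sufficiently small multiple of $\log p$. Then (A.8) gives
$$P(k\in\mathcal B^+)\le C\exp\{-\tau_{2s}u/(1+u)\}\le Ce^{-\tau_{2s}}=o(s/p).$$
Since $\epsilon$ is arbitrary, (A.13) follows.

By independence and (A.13), $|\mathcal B^+|<2s$ except with probability $e^{-s}$. On that event $\hat q<2s$, and so $\hat A\subseteq\mathcal B^+$.

By Lemma 1(a,c),
$$P(V_k\ge0,\ Nh_k^2>x)\le e^{Ca_k^2-x/2}+e^{-x/4}.$$
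So, except with probability $p^{-2}$, every $k\in\mathcal B^+\setminus[s]$ satisfies $h_k^2\le Cn^{-1}\log p\le C\nu_s^2$.

*Step 2: Little is lost from the leading features.* By Lemma 1(b),

$$E(a_k^2/2-V_k)_+^2\le Ca_k^2\qquad\text{for }k\le s. \tag{A.14}$$

Choose a fixed $\theta'>0$ so small that $a_k^2\ge4\tau_1$ for $k\le2\theta's$. By (A.14) and independence, at least $\theta's$ of these features have $V_k\ge\tau_1$, except with probability $e^{-cs}$. On that event $\hat q\ge\theta's$, and so $\hat A\supseteq\mathcal B^-=\{k:V_k\ge\tau_{\theta's}\}$.

For $k\le(1-\epsilon)s$, Chebyshev's inequality and (A.14) give $P(k\notin\mathcal B^-)\le C_\epsilon a_k^{-2}$. Hence $\sum_{k\le s}\nu_k^2P(k\notin\mathcal B^-)\le C_\epsilon s/n+C\epsilon s\nu_s^2$. Since $\epsilon$ is arbitrary,

$$\sum_{k\le s}\nu_k^2\,P(k\notin\mathcal B^-)=o(\sigma^2). \tag{A.15}$$

*Step 3: Proof of part (i).* Let $\mathcal E$ be the intersection of the events in Steps 1 and 2, so that $P(\mathcal E^c)=o(\sigma^2)$. By (A.13) and (A.15), $\hat q/s\to1$ in probability.

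Since $\alpha<r+\frac12$, we can choose $\kappa$ in Lemma 1 with $2\alpha\kappa<1$. Then
$$\sum_{k\le s}Eh_k^2\le Cs\tau^\kappa/n=o(\sigma^2).$$
Combining this with Steps 1 and 2 gives

$$E\Big(\sum_{k\in\hat A}h_k^2+\sum_{k\in\hat A\triangle[s]}\nu_k^2\,;\ \mathcal E\Big)=o(\sigma^2). \tag{A.16}$$

Given the training data, apply Lemma 2 with $A=\hat A\cup[s]$. Use the densities of Lemma 3 for $k\in\hat A$, and $\tilde\phi_{jk}=\bar\phi_k$ for the other $k$. With $c_0=\hat c$, the rule in that lemma is $\hat L$. By Lemma 3 and (A.16), $E(D^2;\mathcal E)=o(\sigma^2)$. Since $\operatorname{errate}(A)\le\operatorname{errate}([s])$, we obtain
$$\operatorname{exc}(\hat L)\le\operatorname{exc}(L_{[s]})+o(\sigma^2),\qquad P(\hat L\ne L_A)=o(\sigma).$$

Apply Lemma 2 again, with the true densities on $[s]$ and $\bar\phi_k$ on $A\setminus[s]$. This gives $P(L_A\ne L_{[s]})=o(\sigma)$. Proposition 4.1 now yields the upper bounds in part (i). The matching lower bounds follow from part (ii), which we prove next.

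*Step 4: The remaining features cannot be located.* By invariance we may transform feature $k$ by $\operatorname{logit}F_k$. Then every $\bar\phi_k$ is the logistic density, and $\ell_k=\psi_k$. We may also move each feature $k>s$ to position $\varpi(k)$, where $\varpi$ is a uniform random permutation of $\{s+1,\dots,p\}$.

Let $\mathcal D$ denote the training data. Let $\varpi'$ be drawn from the posterior distribution of $\varpi$, conditionally independently of $\varpi$ given $\mathcal D$. Comparing two such draws is a standard device in Bayesian inference; see Zdeborová and Krzakala (2016).

Fix $\epsilon>0$ and put $\mathcal B=\{k:(1+\epsilon)s<k\le s/\epsilon\}$. The set $\varpi'(\mathcal B)$ is a list of at most $s/\epsilon$ positions, equivariant under permutations of the positions beyond $s$. Apply Lemma 4 with $k\in\mathcal B$, with $\mathcal J=\{l:p/2<l\le p\}$, and with $Q_0$ the law of independent logistic observations.

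Here $\nu_l=o(\nu_k)$ uniformly. By (2.3) and the expansions in Appendix A.1,
$$ET_{kl}=\{1+o(1)\}\tfrac12n\nu_k^2+O(n\nu_k\nu_l)\le(1-2c)\tau,\qquad \operatorname{var}T_{kl}=O(\tau),$$
where $c$ depends on $\epsilon$. Taking $x=(1-c)\tau$ gives

$$\max_{k\in\mathcal B}P\{\varpi(k)\in\varpi'(\mathcal B)\}\to0. \tag{A.17}$$

This holds for each fixed $\epsilon$, and hence for some sequence $\epsilon\to0$. We use that sequence from now on, so that $\sum_{k\in\mathcal B}\nu_k^2\sim\sigma^2$.

*Step 5: Their contribution cannot be predicted.* Let $Z''$ consist of the components of $Z$ beyond the first $s$, and put
$$U_\varpi=\sigma^{-1}\sum_{s<k\le p}\psi_k(Z_{\varpi(k)}).$$
Condition on the population of $Z$, on its first $s$ components, and on $(\varpi,\mathcal D)$. The law of $Z''$ is then within total variation distance $O(\sigma)$ of the product logistic law. In this step we give $Z''$ that product law, independently of everything else.

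From $U_\varpi$ and $U_{\varpi'}$, delete the terms with $k\notin\mathcal B$ and the terms whose positions lie in $\varpi(\mathcal B)\cap\varpi'(\mathcal B)$. The $k$th term has mean $O(\nu_k^2/\sigma)$ and variance asymptotic to $\nu_k^2/\sigma^2$. So, by (A.17) and the exchangeability of $\varpi$ and $\varpi'$, each sum changes by $o_p(1)$.

Given the two permutations, the reduced sums involve disjoint coordinates, and their variances tend to 1 in probability. By Lyapunov's theorem, $(U_\varpi,U_{\varpi'})$ converges in law to a pair of independent standard normal variables.

For bounded continuous $f$, the variable $E\{f(U_\varpi)\mid\mathcal D,Z''\}$ has mean $Ef(U_\varpi)$ and second moment $E\{f(U_\varpi)f(U_{\varpi'})\}$. Therefore

$$E\{f(U_\varpi)\mid\mathcal D,Z''\}\to Ef(\mathcal N)\qquad\text{in }L_2. \tag{A.18}$$

*Step 6: Proof of part (ii).* Let $u$ be bounded, Lipschitz and nondecreasing on $[0,\infty)$, with $u(0)=0$. Consider the loss $u(|S_{[p]}|/\sigma)\,1(L\ne L_{[p]})$. Condition on the population of $Z$ and on its first $s$ components, with $S_{[s]}=\sigma x$. The two possible decisions have losses $u\{(x+U_\varpi)_+\}$ and $u\{(-x-U_\varpi)_+\}$.

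The classifier chooses between them using only $\mathcal D$, $Z''$ and independent randomisation. Replacing the law of $Z''$ as in Step 5 changes its conditional expected loss by $O(\sigma)$. By (A.18), that loss is therefore at least
$$Eu\{(\mathcal N-|x|)_+\}-o(1).$$
This is uniform in $|x|\le K$, because $u$ is Lipschitz. Integrating over $x$ by (A.5) gives

$$\liminf\ \sigma^{-1}E\{u(|S_{[p]}|/\sigma)\,;\,L\ne L_{[p]}\}\ge\gamma\int_{-K}^KEu\{(\mathcal N-|x|)_+\}\,dx .$$

For $u(y)=\min(Ky,1)$, the expectation on the left is at most $\operatorname{dis}(L)$. As $K\to\infty$, the right side tends to $\gamma\int P(\mathcal N>|x|)\,dx=(2/\pi)^{1/2}\gamma$.

For $u(y)=\min(y/2,K)$, the expectation on the left is at most $\{1+o(1)\}\operatorname{exc}(L)/\sigma$, by (2.2). As $K\to\infty$, the right side tends to $\frac12\gamma\int E(\mathcal N-|x|)_+\,dx=\gamma/4$. $\square$

### A.7. Verification of L(b) and L(c) for normal and $t$ densities

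For the pair $(\phi,\phi(\cdot+\mu))$, define $\bar\phi$, $F$ and $\ell$ as before, and put $v=F(1-F)/\bar\phi$. Differentiation in $t=\operatorname{logit}F$ is the operator $v\,d/dx$. Let $u_i=v^i\bar\phi^{(i)}/\bar\phi$ and $e_i=v^i\ell^{(i)}$. Then $v'=1-2F-u_1$, and

$$\frac{dF}{dt}=F(1-F),\qquad \frac{du_i}{dt}=(iv'-u_1)u_i+u_{i+1},\qquad \frac{de_i}{dt}=iv'e_i+e_{i+1}.$$

So each $t$-derivative of $\ell$ is linear in the $e_i$, with coefficients that are polynomials in $F$ and the $u_i$.

In the normal case, $v\le C$, $|u_i|\le C(1+|x|)^i$, $|e_i|\le C\mu(1+|x|)$ and $|x|\le C(1+|t|)$. In the $t$ case, $v\le C(1+|x|)$, while $|\bar\phi^{(i)}/\bar\phi|\le C(1+|x|)^{-i}$ and $|\ell^{(i)}|\le C\mu(1+|x|)^{-i}$. Hence $|u_i|\le C$ and $|e_i|\le C\mu$. These bounds are uniform in $\mu\le\mu_1$, so L(b) holds for every $r$ in both cases.

Condition L(c) is immediate in the normal case. In the $t$ case, $\ell_k$ is a multiple of the logarithm of a ratio of quadratics. It has two nondegenerate critical points, and near infinity it is a smooth function of $1/x$ with nonzero derivative. So the density of $\ell_k(Z_k)$ has bounded support and only finitely many integrable power singularities. It lies in $L_{1+\epsilon}$ for an $\epsilon>0$ depending only on the degrees of freedom. By the Hausdorff–Young and Hölder inequalities, the product of sufficiently many of the characteristic functions is integrable. $\square$
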